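\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sX}{\mathbb{X}}
\newcommand{\Gtr}{\cG^{\mathrm{tr}}}
\newcommand{\Gte}{\cG^{\mathrm{te}}}
\newcommand{\Gam}{\Gamma_{\text{1-hot}}}
\newcommand{\cn}[1]{\Vert #1\Vert_{\mathrm{con}}}

\title{Sharp Size-Invariance Bounds for\\ Subgraph-Density Graph Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
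Graph representations built from the densities of $k$-vertex subgraphs are known to be approximately invariant to graph size, one coordinate at a time. A learned representation combines all coordinates, so its stability depends on an $\ell_1$ distance. In this work we determine the worst-case $\ell_1$ distance between train and test representations in the causal model of Bevilacqua, Zhou and Ribeiro. Our upper and lower bounds match up to absolute constants in all five parameters: the two graph sizes, the subgraph size $k$, the number $q$ of vertex attributes, and the confidence level. When the sizes differ by a factor of two or more, error $\epsilon$ with probability $1-\delta$ takes $\Theta(k(q2^k+\ln(1/\delta))/\epsilon^2)$ vertices, although the representation has at least $2^{\Omega(k^2)}$ coordinates. When the sizes are close, the error passes through three regimes as their difference grows. The upper bound holds for random vertex deletions from an arbitrary graph, with no graphon assumption.
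\end{abstract}

\section{Introduction}

A graph classifier is often trained on graphs of one size and deployed on graphs of another. \citet{bzr} describe this shift by a causal model, in which a graphon determines the label and an environment determines the size. They represent a graph by the vector $\Gam$ of its induced subgraph densities, indexed by the set $\cF_{\le k}$ of connected attributed graphs with at most $k$ vertices. For train and test graphs whose sizes are $n$ and $m$, and for $0<\epsilon<1$, their main theorem gives
\begin{equation}\label{eq:old}
\Prob\big(\Vert\Gam(\Gtr)-\Gam(\Gte)\Vert_\infty>\epsilon\big)
\le 2|\cF_{\le k}|\big(e^{-\epsilon^2n/(8k^2)}+e^{-\epsilon^2m/(8k^2)}\big).
\end{equation}
In this sense the representation is approximately environment-invariant (E-invariant).

However, two density vectors can be close in $\ell_\infty$ and have disjoint supports. A neural network that assigns an embedding to each subgraph can then separate them completely. Passing from coordinatewise bounds to $\ell_1$ costs a power of $|\cF_{\le k}|$, and so asks for $2^{\Omega(k^2)}$ vertices. \emph{How large must the graphs be for every representation learned from $k$-vertex subgraphs to be size-invariant?} And how does the error depend on the size of the shift?

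\paragraph{Contributions.}
\begin{enumerate}
\item We prove a tail bound for the $\ell_1$ distance between train and test representations, and a matching lower bound, jointly in all parameters (Theorem~\ref{thm:main}).
\item We prove the upper bound for every fixed graph under random vertex deletion, simultaneously for all intermediate sizes (Theorem~\ref{thm:any}). A companion $\ell_2$ bound implies \eqref{eq:old}, with a smaller prefactor and a larger exponent (Proposition~\ref{prop:l2}).
\item We deduce that every simple graph is within expected distance $O(n^{-1/2})$ of its $n$-vertex sample in the sampling metric (Corollary~\ref{cor:samp}). The general rate of \citet{lc} for this metric decays more slowly than any power of $n$.
\end{enumerate}
All proofs are in the Supplementary Material.

\section{Size Shifts: The Causal Model and Its Random Graphs}\label{sec:model}

We use the model of \citet{bzr} under the hypothesis of their theorem, namely that the attribute function does not depend on the environment. We condition throughout on the graphon and on both environments.

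\begin{definition}[Train and Test Graphs]\label{def:model}
Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable, and let $g_X:[0,1]\to\sX$ be measurable, where $|\sX|=q$. Let $U_v$ and $Z_{u,v}=Z_{v,u}$ be independent uniform variables on $[0,1]$. Vertex $v\in\mathbb N$ has attribute $g_X(W(U_v,U_v))$, and distinct vertices $u,v$ are adjacent if $Z_{u,v}>W(U_u,U_v)$. Write $\cG_j$ for the graph induced on $[j]=\{1,\dots,j\}$. The environments select two sizes $N^{\mathrm{tr}},N^{\mathrm{te}}$, and $\Gtr=\cG_{N^{\mathrm{tr}}}$, $\Gte=\cG_{N^{\mathrm{te}}}$.
\end{definition}

The two graphs share their noise variables, as in the twin network of \citet{bzr}. We also treat the \emph{independent variant}, in which they share only $W$ and $g_X$.

\paragraph{Notation.} The smaller size is $n$ and the larger is $m$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

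\paragraph{Stochastic Block Model (SBM) example.} An attributed SBM has a finite set $\Omega$ of types with a distribution $\nu$, an attribute for each type, and an edge probability for each pair of types. To obtain it from Definition~\ref{def:model}, split $[0,1]$ into intervals of lengths $\nu(\omega)$. Off the diagonal, let $1-W$ be the edge probability. On the diagonal set $W(u,u)=u$, so that $g_X$ can read the type. All our lower bounds use such models.

\section{Sharp E-Invariance of Graph Representations}

\subsection{The Norm That Controls Learned Representations}

For an attributed graph $F$ on $k'$ vertices, let $t(F,G)$ be the fraction of $k'$-subsets of $V(G)$ that induce a copy of $F$. We take $\Gam(G)=(t(F,G))_{F\in\cF_{\le k}}$. Counting labelled embeddings instead multiplies each coordinate by $|\mathrm{Aut}(F)|/k'!\le1$, so our upper bounds hold under that convention too. The lower bounds concern $t(F,G)$. Let $\cF_{k'}$ be the set of connected attributed graphs on exactly $k'$ vertices, up to isomorphism, and define
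\[
\Vert x\Vert_{(p)}=\max_{k'\le k}\Big(\sum_{F\in\cF_{k'}}|x_F|^p\Big)^{1/p},
\qquad\text{so that}\qquad
\Vert x\Vert_\infty\le\Vert x\Vert_{(2)}\le\Vert x\Vert_{(1)} .
\]

The neural representations in the experiments of \citet{bzr} have the form $\Gamma_\phi(G)=\sum_{F\in\cF_k}t(F,G)\phi(F)$, with a learned embedding $\phi$. For any norm on the embedding space,
\begin{equation}\label{eq:dual}
\sup_{\phi:\ \max_F\Vert\phi(F)\Vert\le 1}\Vert\Gamma_\phi(G)-\Gamma_\phi(G')\Vert=\sum_{F\in\cF_k}|t(F,G)-t(F,G')|.
\end{equation}
The triangle inequality gives one direction, and taking each $\phi(F)$ to be plus or minus a fixed unit vector gives the other. A bound in $\Vert\cdot\Vert_{(1)}$ therefore covers all bounded embeddings at once, including those fitted to the training graph.

\subsection{Matching Upper and Lower Bounds}

Define
\[
D=qk2^k,\qquad \Delta=\min\{m-n,\,n\},\qquad \tau=\min\{k,\ 1+\max\{0,\ln(D/\Delta)\}\}.
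\]
Let $\chi$ be the inverse of $u\mapsto u\ln(1+u)$ on $[0,\infty)$. Then $\chi(y)\asymp\sqrt y$ for $y\le1$, $\chi(y)\asymp y/(1+\ln y)$ for $y\ge1$, and $\chi(ay)\le a\chi(y)$ for $a\ge1$. For a confidence parameter $L\ge1$, put
\begin{equation}\label{eq:rho}
\rho_0=\frac{\tau\Delta}{n}\min\Big\{1,\sqrt{\frac D\Delta}\Big\},\qquad
\rho_1=\frac{\tau\Delta}{n}\,\chi\Big(\frac{kL}{\tau\Delta}\Big),\qquad
\rho=\min\Big\{1,\ \frac{k\Delta}{n},\ \rho_0+\rho_1\Big\}.
\end{equation}
The term $\rho_0$ describes the typical error, and $\rho_1$ is the price of high confidence.

\begin{theorem}[Sharp Approximate E-invariance]\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $k\ge2$, $q\ge1$, $m>n\ge2k$ and $L\ge1$.
\begin{enumerate}
\item[(a)] For every $W$ and $g_X$ in Definition~\ref{def:model},
\[
\Prob\big(\Vert\Gam(\Gtr)-\Gam(\Gte)\Vert_{(1)}>C\rho\big)\le e^{-L}.
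\]
\item[(b)] For some attributed SBM, which depends on the parameters,
\[
\Prob\big(\Vert\Gam(\Gtr)-\Gam(\Gte)\Vert_{(1)}\ge c\rho\big)\ge c\,e^{-L}.
\]
This holds already for the coordinates in $\cF_k$, that is, for the quantity \eqref{eq:dual}.
\end{enumerate}
In the independent variant, both statements hold for all $m\ge n\ge2k$, with $\Delta$ replaced by $n$.
\end{theorem}

\paragraph{Large shifts.} If $m\ge2n$, or in the independent variant, we have $\Delta=n$ and
\begin{equation}\label{eq:large}
\rho\asymp\min\Big\{1,\sqrt{\frac{k(q2^k+L)}{n}}\Big\}.
\end{equation}
So for small $\epsilon$ and $\delta$, the size needed for error $\epsilon$ with probability $1-\delta$ is of order $k(q2^k+\ln(1/\delta))/\epsilon^2$. This is linear in the number of attribute values. It also settles the trade-off between expressiveness and invariance raised by \citet{bzr}. For unattributed graphs, the worst-case expected error tends to zero exactly when $\log_2n-\log_2\log_2n-k\to\infty$.

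\paragraph{Small shifts.} The bound \eqref{eq:old} does not improve as the two sizes approach each other. The true error does, in the three regimes of Table~\ref{tab:regimes}. In the middle regime, a subgraph carries enough information to identify about $\ln(D/\Delta)$ of its vertices. The error is then the probability that one of those vertices is missing from the smaller graph.

\begin{table}[ht]
\centering
\caption{Order of the worst-case expected $\ell_1$ error. Each entry is capped at $1$.}\label{tab:regimes}
\begin{tabular}{lccc}
\toprule
Shift & $\Delta\le q2^{k/2}$ & $q2^{k/2}\le\Delta\le qk2^k$ & $\Delta\ge qk2^k$\\
\midrule
Error & $k\Delta/n$ & $(\Delta/n)\ln(eqk2^k/\Delta)$ & $\sqrt{qk2^k\Delta}\,/n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Size Invariance Outside the Causal Model}

For a set $S$ of at least $k$ vertices in an attributed graph $G$, let $\mu_S$ be the distribution of the isomorphism class of $G[K]$, where $K$ is a uniform $k$-subset of $S$. Disconnected classes are included.

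\begin{theorem}[Invariance under Random Vertex Deletion]\label{thm:any}
Let $k\ge2$, $m>n\ge2k$ and $L\ge1$. Let $G$ be any graph on $m$ vertices with at most $q$ attribute values. Obtain $V(G)=S_m\supset S_{m-1}\supset\dots\supset S_n$ by deleting uniformly random vertices one at a time. Then
\[
\Prob\Big(\max_{n\le j\le m}\Vert\mu_{S_j}-\mu_{S_m}\Vert_1>1024\,\rho\Big)\le e^{-L}.
\]
\end{theorem}

Random deletion is how \citet{bzr} shrink the brain networks in their schizophrenia task. Theorem~\ref{thm:any} covers this kind of shift without assuming that the networks come from a graphon.

The main step of the proof asks how well the isomorphism class of $G[K]$ predicts which vertices lie in $K$. For the $s$-th most predictable member of $K$, the posterior probability is $O(2^{-s/2}D/m)$ on average, in every graph (Lemma~\ref{lem:rank}). The decay in $s$ arises because an edge between two vertices cannot supply a separate bit about each of them. This estimate bounds the drift of a smoothed $\ell_1$ norm along the deletions.

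For $k$ far above $\log_2 n$, a bound in a weaker norm remains available. It follows from the same martingale and a standard inequality.

\begin{proposition}[Euclidean Bound]\label{prop:l2}
In Definition~\ref{def:model}, for $k\ge1$, $m>n\ge2k$ and $\epsilon>0$,
\[
\Prob\big(\Vert\Gam(\Gtr)-\Gam(\Gte)\Vert_{(2)}>\epsilon\big)\le2k\exp\Big(-\frac{\epsilon^2n}{k\,(4(1-n/m)+\epsilon)}\Big).
\]
\end{proposition}

For $\epsilon<1$ the right side is at most $2ke^{-\epsilon^2n/(5k)}$. This implies \eqref{eq:old}, because $k\le|\cF_{\le k}|$ and \eqref{eq:old} is vacuous for $n<2k$.

E-invariance is a requirement on all pairs of environments. The maximum in Theorem~\ref{thm:any} lets a single event cover all of them.

\begin{corollary}[All Environments at Once]\label{cor:all}
In Definition~\ref{def:model}, for $k\ge2$, $n\ge2k$ and $L\ge1$, with probability at least $1-e^{-L}$,
\[
\sup_{i,j\ge n}\Vert\Gam(\cG_i)-\Gam(\cG_j)\Vert_{(1)}\le C\sqrt{k(q2^k+L)/n}.
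\]
\end{corollary}

Finally, let $\mathsf R_j(G)$ be the labelled graph obtained by drawing $j$ vertices of a simple graph $G$ with replacement. The sampling metric is $d_{\mathrm{samp}}(G,G')=\sum_{k\ge1}2^{-k}d_{\mathrm{TV}}(\mathsf R_k(G),\mathsf R_k(G'))$, where $d_{\mathrm{TV}}$ is the total variation distance between the laws.

\begin{corollary}[Sampling Metric]\label{cor:samp}
For every simple graph $G$ and every $n\ge1$, $\E\,d_{\mathrm{samp}}(G,\mathsf R_n(G))\le C/\sqrt n$.
\end{corollary}

\section{Related Work}

\paragraph{Size extrapolation and transferability.} The closest work is \citet{bzr}, whose model and representations we study. Graph limits also underlie the transferability results of \citet{ruiz} and \citet{levin}. \citet{lc} compare inputs of different sizes through sampling metrics. Their general sketching rate for sampling with replacement (their Theorem~1.5) has the form $\exp(-c(\log n)^a)$ with $a<1$. It covers weighted graphs and tensors, whereas Corollary~\ref{cor:samp} is for simple graphs. \citet{tw} study the number of training examples needed for size generalization, which is a different question from the number of vertices.

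\paragraph{Concentration of subgraph densities.} The bound \eqref{eq:old} builds on \citet{ls}. Subgraph densities are closely related to U-statistics, for which the variance scale $k/n$ and the exponent $\epsilon^2n/k$ go back to \citet{h48,h63}. We claim no novelty for that exponent in Proposition~\ref{prop:l2}. Refinements for scalar statistics include \citet{minsker} for growing order and \citet{ai} for finite populations. \citet{bcj} find the limit laws for a fixed subgraph. Combining the variance bound with the Cauchy--Schwarz inequality gives an $\ell_1$ error of $O(\sqrt{k|\cF_k|/n})$. The $\ell_1$ bound of \citet{sherv} for independently sampled graphlets likewise scales with the number of classes. For large shifts, Theorem~\ref{thm:main} replaces $|\cF_k|$ by $q2^k$ and shows that nothing smaller is possible.

\paragraph{Proof techniques.} The reverse martingale property of U-statistics is classical \citep{berk}. Our smoothing of the absolute value is in the spirit of pathwise martingale inequalities \citep{bs}. The principle that about $2^k$ samples hide an input observed through $k$ bits is familiar from soft covering \citep{wyner}. The test in Lemma~\ref{lem:trace} follows the idea of tracing attacks in privacy \citep{dwork}. Block models with a few reference blocks and many small blocks appear in the lower bounds of \citet{kv}.

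\section{Conclusions}

We determined the worst-case size sensitivity of subgraph-density representations in the norm that controls all learned embeddings. The results are theoretical. The constants are not optimized, and they are too large to give useful numbers on small benchmark graphs. Particular graphons can behave better than the worst case. Like \eqref{eq:old}, our bounds assume that the environment leaves the attribute function unchanged.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:any}}

\subsection{What a subgraph reveals about its vertices}

Fix an attributed graph on a set $S$ of $j\ge2k$ vertices. Let $K$ be a uniform $k$-subset of $S$, and let $[K]$ be the isomorphism class it induces. For $\mu_S(F)>0$ put
\[
p_F(v)=\Prob(v\in K\mid[K]=F).
\]
Let $a_1\ge\dots\ge a_k$ be the random numbers $p_{[K]}(v)$, $v\in K$, in decreasing order.

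\begin{lemma}\label{lem:rank}
For $1\le s\le k$, $\E a_s\le24\cdot2^{-s/2}D/j$.
\end{lemma}

\begin{proof}
Put $A_s=2^{-(s+1)/2}\cdot2D/j$. Suppose that each class $F$ is assigned a set $B_F\subseteq S$ of size at most $b$, and let $N=|K\cap B_{[K]}|$. We claim that
\begin{equation}\label{eq:count}
\E\binom Ns\le\frac{(bA_s)^s}{s!}.
\end{equation}
Count the pairs $(K,T)$ with $T\subseteq K\cap B_{[K]}$ and $|T|=s$. There are $\binom j{k-s}$ choices for $K\setminus T$. The class $F=[K]$ arises by adding $s$ vertices to the graph on $K\setminus T$, so it has at most
\[
q^s2^{s(k-s)+\binom s2}=\big(q2^{k-(s+1)/2}\big)^s
\]
possible values. Given $F$, there are at most $b^s/s!$ choices for $T\subseteq B_F$. Since $\binom j{k-s}/\binom jk\le(k/(j-k+1))^s\le(2k/j)^s$, we obtain \eqref{eq:count}.

For $s=1$, let $B_F$ consist of one vertex maximizing $p_F$. Then
\[
\E a_1\le\E\max_vp_{[K]}(v)=\E N\le A_1=D/j .
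\]

For $s\ge2$, fix $\theta\in(0,1]$ and let $b=\lceil s/\theta\rceil\le2s/\theta$. Let $B_F$ consist of $\min\{b,j\}$ vertices with the largest values of $p_F$. Suppose $a_s\ge\theta$ and $N<s$. Then some vertex outside $B_{[K]}$ has $p_{[K]}\ge\theta$. Hence $B_{[K]}$ has $b$ vertices, all with $p_{[K]}\ge\theta$, and $\E[N\mid[K]]\ge b\theta\ge s$. Since $\binom Ns\ge N-s+1$ for every integer $N\ge0$, this forces $\E[\binom Ns\mid[K]]\ge1$. By Markov's inequality, \eqref{eq:count} and $s!\ge(s/e)^s$,
\[
\Prob(a_s\ge\theta)\le\Prob(N\ge s)+\Prob\Big(\E\Big[\tbinom Ns\Bigm|[K]\Big]\ge1\Big)\le2\,\E\binom Ns\le2\Big(\frac{2eA_s}\theta\Big)^s .
\]
The final bound is trivially true for $\theta>1$. Bounding the probability by $1$ for $\theta\le2eA_s$ and integrating gives
\[
\E a_s\le2eA_s\Big(1+\frac2{s-1}\Big)\le6eA_s\le24\cdot2^{-s/2}D/j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
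Let $v$ be uniform in $S$, and let $\xi=\mu_{S\setminus\{v\}}-\mu_S$. Then $\xi$ vanishes outside the support of $\mu_S$, and on the support
\begin{equation}\label{eq:xi}
\xi(F)=\frac j{j-k}\,\mu_S(F)\Big(\frac kj-p_F(v)\Big).
\end{equation}
Moreover $\E\xi=0$, $\Vert\xi\Vert_1\le2k/j$ and $\Vert\xi\Vert_2\le\sqrt2k/j$. Every real function $g$ on classes satisfies
\[
\E\langle g,\xi\rangle^2\le\frac{2k}{j(j-1)}\Var g([K]).
\]
\end{lemma}

\begin{proof}
Conditioning on $v\notin K$ gives $\mu_{S\setminus\{v\}}(F)=\mu_S(F)(1-p_F(v))/(1-k/j)$, which is \eqref{eq:xi}. The mean vanishes because $\sum_vp_F(v)=k$. Also, $\xi$ is $k/j$ times the difference between the laws of $[K]$ given $v\notin K$ and given $v\in K$. This gives both norm bounds.

Put $c_v=\Cov(g([K]),\mathbf 1\{v\in K\})$, so that $\langle g,\xi\rangle=-\frac j{j-k}c_v$ and $\sum_vc_v=0$. By the Cauchy--Schwarz inequality and the variance formula for sampling without replacement,
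\[
\Big(\sum_vc_v^2\Big)^2=\Cov\Big(g([K]),\sum_{v\in K}c_v\Big)^2\le\Var g([K])\cdot\frac{k(j-k)}{j(j-1)}\sum_vc_v^2 .
\]
Hence $\E\langle g,\xi\rangle^2\le k\Var g([K])/((j-k)(j-1))$. Finally, $j-k\ge j/2$.
\end{proof}

\subsection{A smoothed norm along the deletions}

Write $\mu_j=\mu_{S_j}$, $x_j=\mu_j-\mu_m$ and $\xi_j=\mu_{j-1}-\mu_j$. Let $\E_j$ be expectation given $S_m,\dots,S_j$. Sums over $j$ run over $n<j\le m$, and
\begin{equation}\label{eq:tel}
\sum_j\frac1{j(j-1)}=\frac1n-\frac1m\le\frac\Delta{n^2}.
\end{equation}
By Lemma~\ref{lem:step}, we always have $\Vert x_j\Vert_1\le2\min\{1,k\Delta/n\}$. So it suffices to prove the theorem with $\rho_0+\rho_1$ in place of $\rho$. If $D>\Delta=n$, then $\rho_0\ge1$ and there is nothing to prove. We exclude this case.

\paragraph{The potential.} Let $\sigma=\rho_0/\tau\in(0,1]$. For $F$ in the support of $\mu_m$, define
\[
w_j(F)=\sqrt{x_j(F)^2+\sigma^2\mu_m(F)^2},\qquad g_j(F)=\frac{x_j(F)}{w_j(F)},\qquad \Phi_j=\sum_Fw_j(F).
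\]
Then $\Phi_m=\sigma$, $\Phi_j\ge\Vert x_j\Vert_1$ and $|g_j|\le1$. Put $r_j(F)=w_{j-1}(F)-w_j(F)-g_j(F)\xi_j(F)$ and $r_j=\sum_Fr_j(F)$, so that
\[
\Phi_{j-1}-\Phi_j=\langle g_j,\xi_j\rangle+r_j .
\]
The function $x\mapsto\sqrt{x^2+a^2}$ is convex and $1$-Lipschitz, and $\sqrt{w^2+z}\le w+z/(2w)$. Therefore
\begin{equation}\label{eq:rem}
0\le r_j(F)\le\min\Big\{2|\xi_j(F)|,\ \frac{\xi_j(F)^2}{2w_j(F)}\Big\}.
\end{equation}

\paragraph{The drift.} Compute $p_F$ and $a_s$ in the graph $G[S_j]$, and let $v$ be the next vertex deleted. Since $\sigma\le1$,
\[
\sigma\mu_j(F)\le\sigma\mu_m(F)+|x_j(F)|\le2w_j(F).
\]
By \eqref{eq:xi}, $|\xi_j(F)|\le2\mu_j(F)\max\{p_F(v),k/j\}$. With $\omega(z)=z\min\{1,z/\sigma\}$, inequality \eqref{eq:rem} now gives
\[
r_j(F)\le4\mu_j(F)\big(\omega(p_F(v))+\omega(k/j)\big).
\]
Classes with $\mu_j(F)=0$ contribute nothing. Sum over $F$ and average over $v$, using $\mu_j(F)p_F(v)=\Prob([K]=F,\,v\in K)$. This yields
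\[
\E_jr_j\le\frac4j\sum_{s=1}^k\Big(\E_K\min\Big\{1,\frac{a_s}\sigma\Big\}+\min\Big\{1,\frac k{j\sigma}\Big\}\Big)
\le\frac8j\sum_{s=1}^k\min\Big\{1,\frac{24\cdot2^{-s/2}D}{j\sigma}\Big\}.
\]
The last step uses Jensen's inequality, Lemma~\ref{lem:rank} and $k\le2^{-s/2}D$. The bound is deterministic, because Lemma~\ref{lem:rank} holds for every graph.

If $D\le\Delta$, then $\tau=1$ and $\sigma^2=D\Delta/n^2$. By \eqref{eq:tel} and $\sum_{s\ge1}2^{-s/2}<2.5$, we get $\sum_j\E_jr_j\le480D\Delta/(n^2\sigma)=480\rho_0$.

If $D>\Delta$, then there are $\Delta$ values of $j$, and $j\sigma\ge\Delta$. The sum over $s$ is at most $\min\{k,\ 2\log_2(24D/\Delta)+3.5\}\le13\tau$. Hence $\sum_j\E_jr_j\le104\tau\Delta/n=104\rho_0$.

In both cases,
\begin{equation}\label{eq:drift}
\sum_j\E_jr_j\le500\rho_0 .
\end{equation}

\paragraph{The fluctuations.} We use the inequality of \citet{freedman}. Consider a real martingale that starts at $0$, has increments at most $b$ in absolute value, and has conditional variances summing to at most $V$. Its maximum reaches $z$ with probability at most $\exp(-(V/b^2)h(bz/V))$, where
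\[
h(u)=(1+u)\ln(1+u)-u\ge\tfrac12u\ln(1+u).
\]
Apply this to the martingale with increments $\Phi_{j-1}-\Phi_j-\E_jr_j$, for $j=m,m-1,\dots,n+1$. Since $|\Phi_{j-1}-\Phi_j|\le\Vert\xi_j\Vert_1\le2k/n$, we may take $b=4k/n$. Also $r_j\le4k/n$ by \eqref{eq:rem}. By Lemma~\ref{lem:step}, \eqref{eq:tel} and \eqref{eq:drift}, the conditional variances sum to at most
\[
\sum_j\big(2\E_j\langle g_j,\xi_j\rangle^2+2\E_jr_j^2\big)\le\frac{4k\Delta}{n^2}+\frac{8k}n\cdot500\rho_0\le V:=\frac{4096\,k\tau\Delta}{n^2}.
\]
Take $z=(V/b)\chi(kL/(\tau\Delta))=1024\rho_1$. By the definition of $\chi$, the exponent is at least $\frac{256\tau\Delta}k\cdot\frac{kL}{2\tau\Delta}\ge L$. So with probability at least $1-e^{-L}$,
\[
\max_{n\le j\le m}\Vert x_j\Vert_1\le\max_{n\le j\le m}\Phi_j\le\sigma+500\rho_0+1024\rho_1\le1024(\rho_0+\rho_1).
\]
This proves Theorem~\ref{thm:any}.\qed

\section{Proofs of Theorem~\ref{thm:main}(a), Proposition~\ref{prop:l2} and the Corollaries}\label{app:upper}

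The graph $\cG_m$ is exchangeable. Hence $(\mu_{[j]})_{n\le j\le m}$ has the same law as $(\mu_{S_j})_{n\le j\le m}$ for an independent random deletion sequence in $\cG_m$. We may therefore condition on $\cG_m$ and use the results above. We write $\rho(L)$ when the dependence on $L$ matters. Note that $\rho(aL)\le a\rho(L)$ for $a\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $k'\le k$, the distribution of $k'$-vertex subgraphs is the image of the distribution of $k$-vertex subgraphs under a Markov kernel that does not depend on the graph. Markov kernels do not increase $\ell_1$ distances, so
\[
\Vert\Gam(\cG_i)-\Gam(\cG_j)\Vert_{(1)}\le\Vert\mu_{[i]}-\mu_{[j]}\Vert_1 .
\]
Theorem~\ref{thm:any} gives the claim.

In the independent variant, realize the two graphs on $[n]$ and on its complement in $\cG_{n+m}$. Apply Theorem~\ref{thm:any} with sizes $n$ and $n+m$, for which $\Delta=n$, and with $2L$ in place of $L$. Its cases $j=n$ and $j=m$ show that each of the two distributions is within $1024\rho(2L)$ of $\mu_{[n+m]}$, except with probability $e^{-2L}$. The triangle inequality and $2e^{-2L}\le e^{-L}$ finish the proof.
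\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:l2}]
We use the Bernstein form of \citet[Theorem~3.4]{pinelis}. Suppose a Hilbert-space martingale starts at $0$, has increments of norm at most $a$, and has conditional second moments summing to at most $V$. Then its norm reaches $\epsilon$ with probability at most $2\exp(-\epsilon^2/(2V+2a\epsilon/3))$.

Summing Lemma~\ref{lem:step} over the indicators $g$ of all classes gives $\E_j\Vert\xi_j\Vert_2^2\le2k/(j(j-1))$. So we may take $a=\sqrt2k/n$ and $V=2k(1/n-1/m)$. The same values work for every subgraph size $k'\le k$. A union bound over $k'$ concludes, since $2\sqrt2/3<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For each $m\ge2n$, Theorem~\ref{thm:any}, \eqref{eq:large} and the triangle inequality bound the maximum over $n\le i,j\le m$, with a threshold independent of $m$. The events that this maximum exceeds the threshold increase with $m$. Let $m\to\infty$.
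\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samp}]
The graph $\mathsf R_j(G)$ has the law of $\cG_j$ in the SBM with one type for each vertex of $G$. Let $2\le k\le n/2$. The class of $\mathsf R_k(G)$ has law $\E\mu_{[n]}$. Drawing $k$ vertices of $\cG_n$ repeats a vertex with probability at most $k^2/n$. For exchangeable random graphs, passing to isomorphism classes preserves total variation. Hence
\[
d_{\mathrm{TV}}(\mathsf R_k(G),\mathsf R_k(\cG_n))\le\Vert\mu_{[n]}-\E\mu_{[n]}\Vert_1+k^2/n .
\]
By Jensen's inequality, the mean of the first term is at most the mean distance between two independent copies of $\mu_{[n]}$. This is at most $C\sqrt{k2^k/n}$, by integrating the tail bound in the proof of Theorem~\ref{thm:main}(a). Multiply by $2^{-k}$ and sum. The term $k=1$ vanishes, and the terms $k>n/2$ total at most $2^{1-n/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}

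Let $\cn{\cdot}$ be the $\ell_1$ norm restricted to $\cF_k$. It suffices to treat two experiments:
\begin{enumerate}
\item[(I)] the pair $\cG_n,\cG_m$ with $m\le2n$, where $\Delta=m-n$;
\item[(II)] two independent copies of $\cG_n$, where $\Delta=n$.
\end{enumerate}
Indeed, if $m>2n$, the graphs on $[n]$ and on $[2n]\setminus[n]$ form experiment (II). Their distances to $\cG_m$ have the same law. By the triangle inequality, a lower bound for (II) transfers, with a loss of a factor $2$ in the distance and in the probability. For the independent variant, argue in the same way with an additional independent graph of size $n$.

Call a quantity $r$ \emph{attained} if, for some SBM, the distance $\cn{\cdot}$ in the experiment is at least $cr$ with probability at least $ce^{-L}$. Since $\rho\le\min\{1,\rho_0\}+\rho_*$, where
\[
\rho_*=\min\{1,\,k\Delta/n,\,\rho_1\},
\]
it suffices to attain these two terms separately. We will use
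\begin{equation}\label{eq:floor}
\tau\Delta\ge k/2\qquad\text{and}\qquad\rho_0\ge k/(2n).
\end{equation}
The first is clear if $\Delta\ge k$ or $\tau=k$. Otherwise $\tau\Delta=\Delta(1+\ln(D/\Delta))\ge1+\ln D\ge k/2$. The second follows because $n\rho_0$ equals $\tau\Delta$ when $D\ge\Delta$, and equals $\sqrt{D\Delta}\ge D$ otherwise. We also use the fact that every median of a binomial variable lies between the floor and the ceiling of its mean \citep{kb}.

In experiment (I), we call the vertices in $[m]\setminus[n]$ \emph{new}. The type of vertex $v$ is denoted by $T_v$.

\subsection{Tracing the new vertices}

\begin{lemma}\label{lem:trace}
Consider an SBM. Suppose each $k$-vertex class $F$ is assigned a set of types $R_F$, empty if $F$ is disconnected, with $\alpha_F:=\nu(R_F)\le\alpha$ for some $0<\alpha\le1/k$. Let $F_0$ be the class of $\cG_k$, and let $t\ge1$ be an integer. Assume that
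\[
\Prob\big(T_v\in R_{F_0}\text{ for at least $t$ vertices }v\in[k]\big)\ge\gamma
\qquad\text{and}\qquad k\,\E\alpha_{F_0}\le\gamma/4 .
\]
Then, in experiment (I),
\[
\E\cn{\mu_{[m]}-\mu_{[n]}}\ge\frac{\gamma\min\{1,t\Delta/m\}}{10(1+\sqrt{\Delta\alpha})}.
\]
\end{lemma}

\begin{proof}
Let $w=2+2\sqrt{\Delta\alpha}$, and let $h_F(x)$ be $(x-\Delta\alpha_F)/w$ clipped to $[-1,1]$. Define the random test function
\[
\phi(F)=h_F\big(\#\{v\text{ new}:T_v\in R_F\}\big).
\]
It is bounded by $1$ and vanishes on disconnected classes. So it suffices to bound $\E\langle\phi,\mu_{[m]}-\mu_{[n]}\rangle$ from below.

Let $K$ be an independent uniform $k$-subset of $[m]$, and let $F$ be its class. Then $F$ has the law of $F_0$ and is independent of $K$. Let $J$ be the number of new vertices in $K$. Let $O$ and $B$ count the new vertices with type in $R_F$ inside and outside $K$, respectively. Given $K$ and the types and edges on $K$, we have $B\sim\Bin(\Delta-J,\alpha_F)$. Let $B'\sim\Bin(J,\alpha_F)$ be conditionally independent of $B$. Then
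\[
\E\langle\phi,\mu_{[m]}\rangle=\E h_F(B+O),\qquad\E\langle\phi,\mu_{[n]}\rangle=\E h_F(B+B').
\]
The second identity holds because the new types are independent of $\cG_n$.

Since $h_F$ is $(1/w)$-Lipschitz,
\[
\E[h_F(B+B')-h_F(B)]\le\frac{k\Delta}{mw}\,\E\alpha_{F_0}\le\frac{\gamma\Delta}{4mw}.
\]
By Chebyshev's inequality and $J\alpha_F\le1$, we have $|B-\Delta\alpha_F|\le w-1$ with conditional probability at least $3/4$. In that case $h_F(B+1)-h_F(B)=1/w$. As $h_F$ is nondecreasing,
\[
\E[h_F(B+O)-h_F(B)]\ge\frac3{4w}\Prob(O\ge1).
\]
The set $\{v\in K:T_v\in R_F\}$ has a permutation-invariant law on subsets of $[m]$. It has size at least $t$ with probability at least $\gamma$. Hence
\[
\Prob(O\ge1)\ge\gamma\big(1-(1-\Delta/m)^t\big)\ge0.63\,\gamma\min\{1,t\Delta/m\}.
\]
Subtract the two estimates, and use $\Delta/m\le\min\{1,t\Delta/m\}$ and $\frac34\cdot0.63-\frac14>\frac15$.
\end{proof}

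\subsection{A block model whose subgraphs can be decoded}\label{app:sbm}

Let $H$ be a graph on $[M]$ with $M=k^4$. Let $1\le t\le k/8$ be an integer, and put $p=t/k$. Consider the following SBM.
\begin{itemize}
\item With probability $1-p$, a vertex is a \emph{landmark}. Its type is uniform in $[M]$, and its attribute is a fixed element of $\sX$.
\item With probability $p$, a vertex is \emph{marked}. Its type $(x,z)$ is uniform in $\sX\times\{0,1\}^M$, and its attribute is $x$.
\item Landmarks of types $i,i'$ are adjacent exactly when $ii'$ is an edge of $H$. Types $(x,z)$ and $i$ are adjacent exactly when $z_i=1$. Two marked vertices are adjacent with probability $1/2$.
\end{itemize}
A \emph{partial embedding} of a graph is an isomorphism from one of its induced subgraphs onto an induced subgraph of $H$, ignoring attributes. Call a sample \emph{good} if it is connected and the map $f_0$ sending each landmark to its type is its unique partial embedding with largest domain.

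\begin{lemma}\label{lem:decode}
For all sufficiently large $k$, there is a graph $H$ such that the following holds for every $s<k/2$. Given that a specified set of $s$ vertices is the set of marked vertices of $\cG_k$, the sample is good with probability at least $0.9$.
\end{lemma}

\begin{proof}
Choose $H$ uniformly at random. Fix $s$, and let $b=k-s>k/2$ be the number of landmarks. The map $f_0$ is injective except with probability at most $k^2/M=k^{-2}$. Condition on an injective $f_0$. The edge indicators of $H$, together with those of the pairs in $\cG_k$ that meet a marked vertex, are independent fair bits. The remaining pairs of $\cG_k$ copy distinct bits of $H$. In particular, $\cG_k$ is a uniform random graph, and it is disconnected with probability at most $k^2(3/4)^{k-2}$.

It remains to exclude partial embeddings $f\ne f_0$ with domain of size exactly $b$, because a larger one has such a restriction. For an injection $f\ne f_0$ with domain of size $b$, call a vertex of its domain \emph{wrong} if it is marked or if $f$ and $f_0$ differ there. The number $r$ of wrong vertices is at least $1$. There are at most $k^r\cdot k^r\cdot M^r=k^{6r}$ such injections. Indeed, $f$ is determined by the $r$ landmarks that it does not map as $f_0$ does, by the $r$ wrong vertices, and by their images.

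At least $r(b-1)/2$ pairs in the domain meet a wrong vertex. For $f$ to be a partial embedding, each such pair must satisfy an equation: its bit in $\cG_k$ equals the bit of its image in $H$. The two sides are the same bit only when $f$ swaps the types of two landmarks, which happens for at most $r/2$ pairs. Regard the other equations as the edges of a multigraph on the independent bits. Each bit occurs at most once on the left and at most once on the right. So the components are paths and cycles of length at least two, and a spanning forest keeps at least half of the equations. The equations of a forest hold independently, each with probability $1/2$. Thus $f$ is a partial embedding with probability at most $2^{-r(b-2)/4}\le2^{-r(k-4)/8}$.

The total failure probability is therefore at most
\[
k^{-2}+k^2(3/4)^{k-2}+\sum_{r\ge1}\big(k^62^{-(k-4)/8}\big)^r=O(k^{-2}).
\]
Its sum over $s<k/2$ is $O(1/k)$. So for large $k$, some fixed $H$ makes this sum at most $0.1$.
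\end{proof}

Fix such an $H$. Suppose $F$ is connected and has a unique largest partial embedding $f$, whose domain omits fewer than $4t$ vertices. Let $R_F$ consist of the marked types $(x,z)$ that \emph{match} some omitted vertex $v$. This means that $x$ is the attribute of $v$, and that $z_{f(v')}=\mathbf 1\{vv'\in E(F)\}$ for all $v'$ in the domain of $f$. For every other $F$, let $R_F=\emptyset$. Then
\[
\nu(R_F)\le4t\cdot\frac p{q2^{k-4t}}=\frac{4t^216^t}D=:\alpha .
\]
In a good sample with fewer than $4t$ marked vertices, the type of every marked vertex lies in $R_F$.

We have $k\alpha\le k^22^{-k/2}$. Fix an absolute constant $k_0\ge8$ such that, for $k\ge k_0$, Lemma~\ref{lem:decode} holds and $k\alpha\le1/20$. From now on take
\[
t=\max\{1,\lfloor\tau/16\rfloor\},\qquad\text{so that}\qquad\tau/32\le t\le k/8 .
\]
If $D\ge\Delta$, then $\Delta/D\le e^{1-\tau}$, while $t^216^t\le64^t\le64^{1+\tau/16}$. If $D<\Delta$, then $t=1$. Hence
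\begin{equation}\label{eq:alpha}
\Delta\alpha\le700\,e^{-\tau/2}\quad\text{if }D\ge\Delta,\qquad\qquad\Delta\alpha=64\Delta/D\quad\text{if }D<\Delta .
\end{equation}

\subsection{The typical error}\label{app:typ}

We first show that the expected distance is at least $c\min\{1,\rho_0\}$ for some SBM. Consider experiment (I).

For $k\ge k_0$, use the model of Section~\ref{app:sbm}. The number $s$ of marked vertices in $\cG_k$ is binomial with integer mean $t$. So $\Prob(s\ge t)\ge1/2$, and $\Prob(s\ge4t)\le1/4$ by Markov's inequality. Lemma~\ref{lem:trace} therefore applies with $\gamma=1/5$. Together with \eqref{eq:alpha} and $m\le2n$, it gives the claim.

For $2\le k<k_0$, let $\beta=1/(4k^2)$. With probability $1-\beta$, a vertex is isolated. Otherwise its type, which is also its attribute, is uniform in $\sX$, and it is adjacent to all other such vertices. For a complete graph $F$, let $R_F$ be the set of its attributes. For other $F$, let $R_F=\emptyset$. Lemma~\ref{lem:trace} applies with $t=1$, $\gamma=\beta^k$ and $\alpha=k\beta/q$. It gives an expected distance of at least $c(\Delta/n)\min\{1,\sqrt{q/\Delta}\}$. This is at least $c\rho_0$, because $k$ is bounded.

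For experiment (II), let $\mu'$ be an independent copy of $\mu_{[n]}$, and let $\bar\mu=\E\mu_{[n]}$. Since $\mu_{[2n]}$ is the average of $\mu_S$ over the $n$-subsets $S$ of $[2n]$, convexity gives $\E\cn{\mu_{[2n]}-\bar\mu}\le\E\cn{\mu_{[n]}-\bar\mu}$. Thus
\[
\E\cn{\mu_{[n]}-\mu'}\ge\E\cn{\mu_{[n]}-\bar\mu}\ge\tfrac12\E\cn{\mu_{[n]}-\mu_{[2n]}},
\]
and the claim follows from experiment (I).

By \eqref{eq:floor} and $k\le D$, we have $k/(\tau\Delta)\le2\min\{1,D/\Delta\}$. So $\rho_1\le C\rho_0$ when $L=1$, and $\rho(L)\le CL\min\{1,\rho_0\}$ for all $L\ge1$. Integrating the tail in part (a) bounds the second moment of the distance by $C\min\{1,\rho_0\}^2$. With the lower bound on the mean, this proves Table~\ref{tab:regimes}. By the Paley--Zygmund inequality, the distance is at least half its mean with probability at least $c$. Hence $\min\{1,\rho_0\}$ is attained.

\subsection{Deviations caused by isolated vertices}\label{app:iso}

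Let $z=(\Delta/k)\min\{k,\chi(kL/\Delta)\}$. We show that $\rho'=\min\{1,kz/n\}$ is attained. If $z<64$, this follows from Section~\ref{app:typ} and \eqref{eq:floor}. So assume $z\ge64$.

Let each vertex be of an isolated type with probability $1/(8k)$, and let all other vertices be pairwise adjacent. All attributes are equal. Let $Y$ count the vertices of isolated type among the new vertices in (I), or in the second graph in (II). Then $Y$ is binomial with $\Delta$ trials and mean $\lambda=\Delta/(8k)$. Put
\[
u=\lfloor z/16\rfloor-1\ge z/32,\qquad\ell=\lceil\lambda\rceil+u,\qquad d=\ell-\lambda\le z/16 .
\]
Since $z\le\Delta$, we have $\Delta-\ell\ge\lambda$. Let $\mathrm{KL}$ be the relative entropy of $\Bin(\Delta,\ell/\Delta)$ with respect to the law of $Y$. Bounding it by the symmetrized relative entropy gives
\[
\mathrm{KL}\le d\ln\Big(1+\frac d\lambda\Big)+d\ln\Big(1+\frac d{\Delta-\ell}\Big)\le2d\ln\Big(1+\frac d\lambda\Big)\le\frac L8 .
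\]
The last step uses $2d\le\frac\Delta{8k}\chi(kL/\Delta)$ and $d/\lambda\le\chi(kL/\Delta)$. Under $\Bin(\Delta,\ell/\Delta)$, values at least $\ell$ have probability at least $1/2$. The data processing inequality gives $\mathrm{KL}\ge\frac12\ln(1/\Prob(Y\ge\ell))-\ln2$. Therefore
\begin{equation}\label{eq:two}
\Prob(Y\ge\lceil\lambda\rceil+u)\ge\tfrac14e^{-L},\qquad\Prob(Y\le\lceil\lambda\rceil)\ge\tfrac12 .
\end{equation}

Condition on the first graph and its types. In (I), let $N=m$ and let $X$ count the vertices of isolated type in $[n]$. We may assume $X\le n/(4k)$, which has probability at least $1/2$. In (II), let $N=n$ and $X=0$. The density of the $k$-clique in the second graph is $\psi(X+Y)$, where $\psi(x)=\binom{N-x}k/\binom Nk$.

For $x_1=X+\lceil\lambda\rceil\le N/(4k)+1$, a union bound gives $\psi(x_1)\ge1-kx_1/N\ge1/4$. Also $\psi(x+1)\le(1-k/N)\psi(x)$. Hence
\[
\psi(x_1)-\psi(x_1+u)\ge\tfrac14\big(1-e^{-ku/N}\big)\ge c\rho' .
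\]
The function $\psi$ is nonincreasing, and the clique density of the first graph is fixed. So on at least one of the two events in \eqref{eq:two}, the two clique densities differ by at least half of this gap. Thus $\rho'$ is attained.

\subsection{Deviations caused by marked vertices}

It remains to attain $\rho_*$. Put $y=kL/(\tau\Delta)$ and $\zeta=\chi(y)$, so that
\[
\rho_*=\min\Big\{1,\frac{k\Delta}n,\frac{\Delta}n\tau\zeta\Big\},\qquad\rho'=\min\Big\{1,\frac{k\Delta}n,\frac\Delta n\chi(\tau y)\Big\}.
\]
Let $\tau_0=\max\{k_0,160\}$. Three cases are already covered.
\begin{itemize}
\item If $\tau\le\tau_0$, then $\rho_*\le\tau_0\rho'$.
\item If $\zeta\ge\tau$, then $\frac{\tau\zeta}2\ln(1+\frac{\tau\zeta}2)\le\tau\zeta\ln(1+\zeta)=\tau y$. So $\chi(\tau y)\ge\tau\zeta/2$ and $\rho_*\le2\rho'$.
\item If $\tau>\tau_0$, then $D>\Delta$, $\rho_0=\tau\Delta/n$ and $\rho_1=\zeta\rho_0$. If in addition $\zeta\le128$ or $\rho_0\ge1/2$, then $\rho_*\le128\min\{1,\rho_0\}$.
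\end{itemize}
So assume $\tau>\tau_0$, $128<\zeta<\tau$ and $\tau\Delta/n<1/2$. Then we are in experiment (I), with $k\ge k_0$ and $10\le t\le\tau/16$. Use the model of Section~\ref{app:sbm}, and put
\[
\lambda=p\Delta,\qquad u=\lfloor\min\{\Delta,\ m/k,\ \lambda\zeta\}\rfloor,\qquad\pi=ku/m\le1 .
\]
By \eqref{eq:floor}, $\lambda\ge1/64$. Both $m/k$ and $\lambda\zeta$ are at least $2\max\{1,\lambda\}$, and $\Delta$ is an integer that is at least $\max\{1,\lambda\}$. Hence $u\ge\max\{1,\lambda\}$ and $\pi\ge c\rho_*$.

The probability that exactly $u$ new vertices are marked is at least
\[
(\lambda/u)^u(1-p)^\Delta\ge\exp(-\lambda\zeta\ln\zeta-2\lambda)\ge e^{-2\lambda y}\ge e^{-L},
\]
because $y=\zeta\ln(1+\zeta)\ge2$ and $\lambda y=tL/\tau$. Independently, with probability at least $1/2$, at most $2np$ vertices of $[n]$ are marked. Condition on any set of marked vertices with these two properties, and let $I$ be the set of marked new vertices.

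Form $\cG'_m$ from $\cG_m$ by redrawing the marked types of the vertices in $I$ and the edges at $I$. Let $\mu'$ be its distribution of $k$-vertex subgraphs. Both graphs restrict to $\cG_n$. A uniform $k$-subset $K$ of $[m]$ meets $I$ with probability between $0.63\pi$ and $\pi$. All other subsets induce the same graph in both, so
\begin{equation}\label{eq:cap}
\cn{\mu_{[m]}-\mu'}\le2\pi .
\end{equation}

Let $\phi(F)=1$ if $R_F$ contains the original type of some vertex of $I$, and let $\phi(F)=0$ otherwise. Given that $K$ contains a specified vertex of $I$, the expected number of its other marked vertices is at most $(k/m)(2np+u)\le2t+1$. By Markov's inequality and a union bound over $I$,
\[
\Prob(K\text{ meets }I\text{ and has at least $4t$ marked vertices})\le\pi\,\frac{2t+1}{4t-1}\le0.54\pi .
\]
By Lemma~\ref{lem:decode}, the probability that $K$ meets $I$ and $\phi(\cG_m[K])=1$ is therefore at least $0.9\cdot0.09\pi\ge0.08\pi$.

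On the other hand, $\cG'_m$ is independent of the original types on $I$. Each of these types lies in a given $R_F$ with probability at most $\alpha/p$. So the probability that $K$ meets $I$ and $\phi(\cG'_m[K])=1$ is at most
\[
\pi u\alpha/p\le\pi\tau\Delta\alpha\le700\,\tau e^{-\tau/2}\pi\le0.01\pi,
\]
by \eqref{eq:alpha}. Hence $\E\cn{\mu_{[m]}-\mu'}\ge\E\langle\phi,\mu_{[m]}-\mu'\rangle\ge0.07\pi$. With \eqref{eq:cap}, this gives
\[
\Prob\big(\cn{\mu_{[m]}-\mu'}\ge0.03\pi\big)\ge0.02 .
\]
The pairs $(\mu_{[n]},\mu_{[m]})$ and $(\mu_{[n]},\mu')$ have the same conditional law. By the triangle inequality, $\cn{\mu_{[m]}-\mu_{[n]}}\ge0.015\pi$ with conditional probability at least $0.01$. The sets of marked vertices on which we conditioned have total probability at least $e^{-L}/2$. So $\rho_*$ is attained, which completes the proof of Theorem~\ref{thm:main}(b).\qed

\end{document}
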